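# Average-case Complexity of Teaching Convex Polytopes via Nearest Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of teaching one of the regions into which $n$ hyperplanes cut $\mathbb{R}^d$. Kumar, Singla, Yue and Chen (2020) proved that, in $d'$-relaxed general position, a uniformly random region needs $\Theta(d')$ halfspace queries on average, against $\Theta(n)$ in the worst case. We give a self-contained proof of about one page. It rests on one observation: of two neighboring regions, the one farther from the origin has its nearest point on their common wall. No point lies on more than $d'$ hyperplanes, so a region has at most $2d'$ walls on average. The proof uses no induction, no count of regions or faces, no reduction of dimension, and no generic base point or direction.

## 1 Introduction

A set of $n$ hyperplanes cuts $\mathbb{R}^d$ into convex regions. A teacher identifies a target region to a learner through *halfspace queries*, each of which reveals the side of one hyperplane on which the target lies. The main theorem of Kumar et al. (2020) determines how many queries are needed when the hyperplanes are in $d'$-relaxed general position (Definition 1). The answer is $\Theta(d')$ for a uniformly random target and $\Theta(n)$ in the worst case.

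Their proof counts the regions and the faces exactly and then estimates the ratio. The shortest alternative we know uses the density theorem for one-inclusion graphs. Table 1 compares both with the proof given here.

| Proof | Ingredients of the $O(d')$ bound |
|---|---|
| Kumar et al. (2020) | Reduction to $\mathbb{R}^{d'}$, inductive count of regions, count of faces, binomial estimates |
| Via Doliwa et al. (2014) | A bound on the VC dimension, and the density theorem (by induction, shifting or a polynomial basis) |
| This paper | One segment joining two nearest points |

*Table 1: What each proof needs once teaching sets have been identified with walls.*

Our argument has three parts.

- For the upper bound, we charge each pair of neighboring regions to the one farther from the origin. No region is charged more than $d'$ times, so the average teaching complexity is at most $2d'$ (cf. §4.1 and §4.2).
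- For the lower bound, we note that *every* region needs at least $\min\{n,d'\}$ queries, so no averaging is required (cf. §4.2).
- For the worst case, we give an explicit arrangement with a region that needs all $n$ queries, for every $2\le d'\le d$. The construction of Kumar et al. treats $d'=d$ (cf. §4.2).

## 2 Related Work

**Average number of faces.** Cover (1965) obtained an $O(d)$ average for linearly separable dichotomies in general position by counting. Fukuda et al. (1991, 1993) proved that in any arrangement a region has fewer than $2d$ facets on average, and recent work still invokes this bound (Xie, 2026). Aoki et al. (1992) bound the arboricity of the graph of neighboring regions by $d$; we have not compared their proof with ours. After a reduction to $\mathbb{R}^{d'}$, either of these last two bounds gives the upper bound proved here. We use neither.

**Connection with one-inclusion graphs.** Doliwa et al. (2014) showed that a shortest-path-closed class has average teaching dimension at most twice its VC dimension. They identify teaching sets with edges of the one-inclusion graph, and our Lemma 2 is the standard geometric case of that identification. They then apply the density theorem of Haussler et al. (1994). That theorem has proofs by induction, by shifting (Haussler, 1995) and by linear algebra (Pabbaraju, 2026). Lemma 3 replaces both the density theorem and the bound on the VC dimension.

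**Sweeps and nearest points.** Representing a region by an extreme point is a classical device. Rubinstein and Rubinstein (2009) sweep a generic hyperplane across a simple Euclidean arrangement to obtain a compression scheme. Closest to our argument is the work of Lofano and Paolini (2018) on the topology of arrangement complements; see also Kabluchko (2020). They order regions by distance from a generic point, and for such a point Lemma 3 is a special case of their result that this order is "valid". The geometric fact is therefore not new. Our contribution is to observe that this special case, which has a direct proof for any base point, gives the teaching bound at once. The worst-case example adapts the polynomial argument familiar from cyclic polytopes (Gale, 1963).

## 3 Teaching Convex Polytopes: The Model

**Regions and walls.** Let $\mathcal H$ be a set of $n$ hyperplanes in $\mathbb{R}^d$. Each $h\in\mathcal H$ is the zero set of an affine function $f_h(z)=\eta_h\cdot z-b_h$. A *region* is a nonempty set of the form
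$$r=\{z:\ \ell_r(h)f_h(z)>0\ \text{ for all } h\in\mathcal H\},\qquad \ell_r:\mathcal H\to\{-1,+1\}.$$
These are the connected components of the complement of the hyperplanes. We write $\mathfrak R$ for the set of regions, and $\bar r$ for the closed convex set obtained by replacing $>$ with $\ge$.

A hyperplane $h$ *separates* $r$ and $r'$ if $\ell_r(h)\ne\ell_{r'}(h)$. Two regions are *neighbors* if exactly one hyperplane separates them, and that hyperplane is then a *wall* of both. Labels determine regions, so the walls of $r$ correspond one-to-one to its neighbors.

**Teaching sets.** A set $T\subseteq\mathcal H$ *teaches* $r$ if every other region is separated from $r$ by a member of $T$. Equivalently, the queries $(h,\ell_r(h))$ with $h\in T$ shrink the version space to $\{r\}$. Let $t(r)$ be the least size of such a set. The teaching algorithm of Kumar et al. presents a smallest teaching set, so their random variable $M_n$ is $t(r)$, with $r$ drawn from the uniform distribution $\mathcal U$ on $\mathfrak R$.

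**Relaxed general position.** We keep the hypothesis of the original theorem.

**Definition 1 (Kumar et al., 2020).** Let $1\le d'\le d$. The set $\mathcal H$ is in *$d'$-relaxed general position* if any $k$ of its members meet in a flat of dimension $d-k$ when $1\le k\le d'$, and have no common point when $k>d'$.

We use two consequences.

- **(G1)** No point lies on more than $d'$ hyperplanes.
- **(G2)** If $S\subseteq\mathcal H$ and $|S|\le d'$, then every assignment of labels to $S$ is realized by some region.

The first is part of the definition. For the second, the dimension condition says that the affine map $z\mapsto(f_h(z))_{h\in S}$ has rank $|S|$, so it is onto. The points with the prescribed signs thus form a nonempty open set, which finitely many hyperplanes cannot cover.

## 4 Average-case Teaching Complexity

We first state two lemmas about walls and then the main theorem. The full proofs are in Appendices A and B.

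### 4.1 Walls and Nearest Points

The first lemma is the usual description of a smallest teaching set.

**Lemma 2 (Teaching sets are walls).** *If $\mathcal H$ is in $d'$-relaxed general position, then $t(r)$ equals the number of walls of $r$.*

For a region $r$, let $p(r)$ be the point of $\bar r$ with least Euclidean norm. It exists and is unique because $\bar r$ is nonempty, closed and convex. This is the advantage of the norm over a linear sweep: regions that are unbounded or have no vertex need no separate treatment.

**Lemma 3 (Key lemma).** *Let $r$ and $r'$ be neighbors with common wall $h$. If $\|p(r')\|\le\|p(r)\|$, then $p(r)\in h$.*

The idea is to walk straight from $p(r)$ toward $p(r')$. The norm never exceeds $\|p(r)\|$, and the walk stays in $\bar r$ until it reaches $h$. By uniqueness of the nearest point, the walk must have started on $h$.

### 4.2 Bounds for Teaching Complexity: $\Theta(d')$ and $\Theta(n)$

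By Lemma 3 and (G1), a region has at most $d'$ neighbors that are at least as close to the origin as it is. Hence there are at most $d'|\mathfrak R|$ pairs of neighbors, and Lemma 2 turns this into the upper bound. The lower bound comes directly from (G2).

**Theorem 4 (Main theorem).**

1. *Let $\mathcal H$ be any set of $n$ hyperplanes in $\mathbb{R}^d$ in $d'$-relaxed general position. Then*
$$\min\{n,d'\}\ \le\ \mathbb E_{r\sim\mathcal U}[t(r)]\ \le\ 2d'.$$
*In particular, the average teaching complexity is $\Theta(d')$ for all $n\ge d'$.*
2. *For all $n$ and all $2\le d'\le d$, the maximum of $t(r)$ over such arrangements and their regions is exactly $n$. In particular, the worst-case teaching complexity is $\Theta(n)$.*

As in the proof of Kumar et al., the worst case ranges over arrangements as well as targets. The two side conditions are implicit in their statement and cannot be dropped. If $n<d'$, every region needs exactly $n$ queries. If $d'=1$, the hyperplanes are parallel and two queries always suffice.

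**Sharpness of the constants.** The lower bound in part 1 is attained at $n=d'$. The exact counts of Kumar et al. give the average as $2n\sum_{i<d'}\binom{n-1}{i}\big/\sum_{i\le d'}\binom ni$, which tends to $2d'$ as $n\to\infty$. So neither constant can be improved. Our proof does not use this formula.

## 5 Discussion and Conclusion

The average teaching complexity is a ratio of two counts, but it can be bounded without knowing either. The two clauses of relaxed general position give the two bounds: at most $d'$ hyperplanes pass through a nearest point, and any $d'$ hyperplanes can be labeled freely.

Lemma 3 holds for every arrangement, but the charging step needs (G1). The argument therefore does not recover the bound of Fukuda et al. for arbitrary arrangements, which lies outside the theorem considered here.

## Appendix A. Walls and Nearest Points: Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** A set that teaches $r$ contains every wall of $r$, since nothing else separates $r$ from the neighbor behind that wall. It remains to show that every region $r'\ne r$ is separated from $r$ by a wall of $r$.

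Follow a segment from a point of $r$ to a point of $r'$, and let $q$ be its first point on a hyperplane. Let $S$ be the set of hyperplanes through $q$, and fix $h\in S$. The segment crosses $h$, so $h$ separates $r$ and $r'$. On $\mathcal H\setminus S$, the point $q$ still has the signs of $r$.

By (G1) and (G2), some point $z$ has the signs of $r$ on $S\setminus\{h\}$ and the opposite sign on $h$. For small $\varepsilon>0$, the point $q+\varepsilon(z-q)$ has the signs of $z$ on $S$ and those of $q$ on $\mathcal H\setminus S$. Its region is separated from $r$ by $h$ alone, so $h$ is a wall of $r$. ∎

**Proof of Lemma 3.** The points $p(r)$ and $p(r')$ lie in opposite closed halfspaces of $h$, so the segment joining them contains a point $q\in h$. For every $g\in\mathcal H\setminus\{h\}$, both endpoints satisfy $\ell_r(g)f_g\ge0$. Hence $q\in\bar r$. Both endpoints have norm at most $\|p(r)\|$, so $\|q\|\le\|p(r)\|$. By uniqueness of the nearest point, $p(r)=q\in h$. ∎

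## Appendix B. Teaching Complexity: Proof of Theorem 4

### B.1 Worst Case: $\Theta(n)$

We always have $t(r)\le n$. To attain this bound, associate with $z\in\mathbb{R}^d$ the monic polynomial
$$P_z(x)=x^{d'}+z_{d'}x^{d'-1}+\dots+z_2x+z_1,$$
and let $h_i=\{z:P_z(i)=0\}$ for $i=1,\dots,n$.

Any $k\le d'$ of the normals $(1,i,\dots,i^{d'-1},0,\dots,0)$ are linearly independent (Vandermonde), so the corresponding hyperplanes meet in dimension $d-k$. No $d'+1$ hyperplanes meet, since $P_z$ has at most $d'$ roots. The arrangement is therefore in $d'$-relaxed general position.

The polynomial $x^{d'}$ is positive at $1,\dots,n$, so there is a region $r$ with all labels positive. For each $i$, the monic polynomial
$$x^{d'-2}\bigl((x-i)^2-\tfrac14\bigr)$$
is negative at $i$ and positive at every other positive integer. It gives a region separated from $r$ by $h_i$ alone. Every set that teaches $r$ thus contains every $h_i$, and $t(r)=n$. This proves part 2.

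### B.2 Average Case: $\Theta(d')$

**Upper bound.** Charge each unordered pair of neighbors to the member with the larger value of $\|p(\cdot)\|$, breaking ties arbitrarily. The pairs charged to $r$ have distinct walls, all of which contain $p(r)$ by Lemma 3. By (G1) there are at most $d'$ such pairs. Lemma 2 now gives
$$\sum_{r\in\mathfrak R}t(r)=2\cdot\#\{\text{pairs of neighbors}\}\le 2d'\,|\mathfrak R|.$$

**Lower bound.** Let $r$ be a region and let $T\subseteq\mathcal H$ have $|T|<\min\{n,d'\}$. Pick $h\in\mathcal H\setminus T$. By (G2) applied to $T\cup\{h\}$, some region agrees with $r$ on $T$ and disagrees on $h$. So $T$ does not teach $r$, and $t(r)\ge\min\{n,d'\}$ for every $r$.

The two bounds prove part 1. ∎
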